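# A Short Proof of Consistency for Functional Additive Models

Claude

*Autonomous unpublished manuscript*

The functional additive model of Müller and Yao (2008) is fitted by local linear smoothing against estimated principal component scores. We give a short, self-contained consistency proof for densely observed noisy trajectories with independent predictor scores, under moment, smoothness, design and bandwidth conditions. One inequality for Lipschitz kernels bounds the effect of estimating the scores by a Poisson integral. Evaluating this bound at a point gives consistency of the component functions, with the original order of convergence, for scalar and functional responses. Integrating it gives consistency of prediction with a growing number of components. For prediction we assume control of the bias and the score densities over the smoothing windows, uniformly across components. For functional responses our rate condition for prediction can also be more restrictive than the original one. An example shows that the original pointwise bias condition is not sufficient.

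KEY WORDS: Additive model; Functional principal components; Generated covariates; Local linear smoothing; Poisson kernel.

## 1. INTRODUCTION

Regression on a random trajectory is often carried out through its functional principal component (FPC) scores. Müller and Yao (2008), henceforth MY, proposed a regression function that is additive in these scores. For independent scores, each component is a marginal regression and can be estimated by a single scatterplot smoother. Their Theorem 1 concerns consistency of these smoothers, and their Theorem 2 concerns the resulting predictions.

The difficulty is that the scores are estimated from the same sample, so that observations move in and out of the smoothing window in a dependent way. MY split the score error into five terms and compare four weighted sums with their counterparts at the true scores. They then use a limit theorem for random numbers of summands and the asymptotic theory of the smoother with known scores.

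Estimated covariates have since been studied in general. Mammen, Rothe, and Schienle (2012) obtain a finer stochastic expansion by empirical process methods, assuming a compactly supported covariate, exponential moments and an entropy bound. Wu et al. (2026) construct debiased estimators using sample splitting. Other additive fits on estimated scores appear in Zhu, Yao, and Zhang (2014) and Jeon and Van Bever (2022).

Our proof rests on the following observation. If $g$ is Lipschitz and vanishes outside $[-1,1]$, then for all real $u,v$,

$$
|g(u+v)-g(u)|\le C\,\frac{|v|+v^2}{1+u^2},\qquad |g(u+v)|\le C\,\frac{1+v^2}{1+u^2}. \tag{1}
$$

Indeed, both left sides vanish unless $|u|\le 1+|v|$, in which case $1+u^2\le 3(1+v^2)$. They are also bounded by $C\min(|v|,1)$ and $C$, respectively.

We take $u$ to be the rescaled true score and $v$ its rescaled error. The right sides of (1) contain no window, so there are no entries and exits to count. A single expectation then controls the perturbation, without a limit theorem, an entropy bound or sample splitting, and the same bound serves both theorems.

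The other tools are familiar, and we include the short arguments. Fourier inversion for uniform rates follows Yao, Müller, and Wang (2005). The eigenfunction bound combines the argument of Davis and Kahan (1970) with the eigenequation, as in Li and Hsing (2010). The interpolation property of least squares is classical (Cheney 1966). Integrable majorants are standard in harmonic analysis (Stein 1970), and integration over the evaluation point is standard in the $L^1$ theory of kernel estimates (Devroye and Györfi 1985).

Sections 2 and 3 describe the model and its fitting. Section 4 states the results and compares them with those of MY. Section 5 shows why their prediction theorem needs an amendment, and Section 6 concludes. Estimation details and assumptions are in the Appendix, and proofs are in the Supplement.

## 2. FUNCTIONAL ADDITIVE MODELING

Let $X$ be a process on $[0,1]$ with mean $\mu_X$, covariance $G_X$, eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_k$. Write $X^c=X-\mu_X$ and $\xi_k=\int X^c\phi_k$. As in MY, the scores $\xi_k$ are independent, with densities $p_k$. For a response process $Y$ on $[0,1]$, the corresponding objects are $\mu_Y,G_Y,\rho_m,\psi_m,Y^c$ and $\zeta_m$. The model is

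$$
E(\zeta_m\mid X)=\sum_{k\ge1}f_{km}(\xi_k),\qquad Ef_{km}(\xi_k)=0, \tag{2}
$$

with convergence in mean square. By independence,

$$
f_{km}(\xi_k)=E(\zeta_m\mid\xi_k),\qquad \sum_{k,m}Ef_{km}^2(\xi_k)\le\sum_mE\zeta_m^2<\infty. \tag{3}
$$

A scalar response is treated as a constant function with one component. Thus $m=1$, $\psi_1\equiv1$ and $\zeta_1=Y-\mu_Y$, and $f_{k1}$ is the function $f_k$ of MY.

## 3. FITTING THE MODEL

Every smoother below is local linear. Consider sites $v_1,\dots,v_N\in\mathbb R^d$, responses $y_\ell$, a kernel $K_d$, a bandwidth $h$ and a target $v$. Put $u_\ell=(v_\ell-v)/h$, $z(u)=(1,u^\top)^\top$ and

$$
\hat S=\frac1{Nh^d}\sum_\ell K_d(u_\ell)z(u_\ell)z(u_\ell)^\top,\qquad
\hat T=\frac1{Nh^d}\sum_\ell K_d(u_\ell)z(u_\ell)y_\ell .
$$

The fitted value is the first coordinate $\hat\beta_0$ of $\hat\beta=\hat S^{-1}\hat T$; it is defined arbitrarily if $\hat S$ is singular. When $\hat S$ is invertible, every vector $\beta$ satisfies

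$$
\hat\beta-\beta=\hat S^{-1}(\hat T-\hat S\beta). \tag{4}
$$

From $n$ independent copies $(X_i,Y_i)$, estimate the means, eigenfunctions and scores as in Appendix A.1. Then $\hat f_{km}(x)$ is the fitted value at $x$ from the pairs $(\hat\xi_{ik},\hat\zeta_{im})$, with bandwidth $h_{km}$. For a new trajectory $X$, independent of the sample, the prediction is

$$
\hat E\{Y(t)\mid X\}=\hat\mu_Y(t)+\sum_{k\le K}\sum_{m\le M}\hat f_{km}(\xi_k)\hat\psi_m(t).
$$

For scalar responses, $M=1$, $\hat\psi_1\equiv1$, $\hat\mu_Y=\bar Y$ and $\hat\zeta_{i1}=Y_i-\bar Y$. These are the estimators analyzed by MY.

With $h=h_{km}$, the population version of the fit at $x$ is $\beta=S^{-1}T$, where

$$
S=\int K_1(u)z(u)z(u)^\top p_k(x+hu)\,du,\qquad
T=\int K_1(u)z(u)(f_{km}p_k)(x+hu)\,du .
$$

Let $\gamma_{km}(x)$ be the smallest eigenvalue of $S$. The population bias and its bound (Lemma 4) are

$$
B_{km}(x)=\beta_0-f_{km}(x),\qquad \bar B_{km}(x)=\tfrac12h^2\sup_{|y-x|\le h}|f_{km}''(y)| .
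$$

## 4. THEORETICAL RESULTS

Let $b_X$ and $h_X$ be the bandwidths for the mean and covariance, and let $\Delta_X$ be the largest gap between observation times. Put $\tau_k=\min(\lambda_{k-1}-\lambda_k,\lambda_k-\lambda_{k+1})$, with $\lambda_0=\infty$, and

$$
r_X=b_X^2+h_X^2+n^{-1/2}(b_X^{-1}+h_X^{-2}),\qquad
\delta_k^X=\lambda_k^{-1/2}\big(r_X/\tau_k+\Delta_X^{1/2}\big).
$$

Define $r_Y$ and $\delta_m^Y$ in the same way for functional responses. For scalar responses, $r_Y=\delta_1^Y=n^{-1/2}$. Finally, let

$$
a_{km}=\delta_k^X/h_{km}+\delta_m^Y,\qquad
\|g\|_*=\|g\|_\infty+\sup_{s\ne s'}\frac{|g(s)-g(s')|}{|s-s'|^{1/2}} .
$$

**Theorem 1.** *Assume (A1)–(A5), and fix $k,m,x$ with $\lambda_k$ and, for functional responses, $\rho_m$ positive and simple. Suppose that $p_k$ is continuous and positive at $x$, and that $E(\|Y\|_*^2\mid\xi_k=y)$ is bounded for $y$ near $x$. If $h_{km}\to0$ and $a_{km}\to0$, then*

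$$
|\hat f_{km}(x)-f_{km}(x)|\le \bar B_{km}(x)+O_p(a_{km})\xrightarrow{p}0 .
$$

To compare rates, take $nb_X^6+nh_X^8=O(1)$ and $h_X^2=O(b_X)$, and likewise for $Y$. Then $r_X$ has the order $n^{-1/2}h_X^{-2}$ of MY's Lemma 1. Theorem 1 gives the rates (41) of their supplement, with $|f_{km}''(x)|+o(1)$ in the bias term. Their variance term, of order $(nh_{km})^{-1/2}$, is dominated by $a_{km}$.

For scalar responses, the local moment condition says only that the conditional variance is bounded near $x$. For either response type, it can be dropped for almost every $x$. For functional responses, it can also be weakened to local boundedness of $\operatorname{var}(\zeta_m\mid\xi_k=y)$ if $\delta_m^Y$ is replaced by $\delta_m^Y/h_{km}$ in $a_{km}$.

**Theorem 2.** *Assume (A1)–(A5) and fix $t$. Let $K\to\infty$ and, for functional responses, $M\to\infty$, with the eigenvalues involved positive and simple. With sums and maxima over $k\le K$, $m\le M$, suppose that*

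$$
a_n=\sum_{k,m}\{1+|\psi_m(t)|\}a_{km}\to0,\qquad
\max_{k,m}\frac{p_k(\xi_k)}{\gamma_{km}(\xi_k)}=O_p(1). \tag{5}
$$

*Then*

$$
\hat E\{Y(t)\mid X\}-E\{Y(t)\mid X\}=\sum_{k,m}B_{km}(\xi_k)\psi_m(t)-R_n+O_p(a_n), \tag{6}
$$

*where the truncation error $R_n=E\{Y^c(t)\mid X\}-\sum_{k,m}f_{km}(\xi_k)\psi_m(t)$ tends to zero in mean square. Hence the prediction is consistent if and only if the sum in (6) tends to zero in probability. This holds in particular if*

$$
\sum_{k,m}\bar B_{km}(\xi_k)|\psi_m(t)|\xrightarrow{p}0. \tag{7}
$$

These conditions relate to the rates (42) in MY's supplement as follows.

1. For scalar responses and bandwidths as above, $a_n$ is $O_p$ of their term $\sum_k\theta_k(\xi_k)/h_k$, as verified at the end of the Supplement. So $a_n\to0$ is no additional requirement. For functional responses our condition can be more restrictive, because it contains the factor $\rho_m^{-1/2}$ and the weight $1+|\psi_m(t)|$.

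2. The second part of (5) is an added condition. It makes uniform in $k$ the local comparability of $p_k$ with $p_k(\xi_k)$ that MY use for each fixed $k$. With a symmetric kernel, it holds whenever $p_k\ge cp_k(\xi_k)$ on one half of each window, for a fixed $c>0$. This covers Gaussian scores with $h_{km}^2\le\lambda_k$.

3. Condition (7) takes the supremum of $|f_{km}''|$ over the window, whereas MY use its value at $\xi_k$. Section 5 shows that their version is insufficient.

Suppose the $p_k$ are continuous, and $h_{km}\to0$ and $a_{km}\to0$ for each fixed pair. Then (5) and (7) hold automatically when $K$ and $M$ grow slowly enough. This follows by a diagonal argument, since each $\gamma_{km}(\xi_k)/p_k(\xi_k)$ converges almost surely to the same positive constant.

## 5. AN EXAMPLE

Let $Z_k$ be independent with a common smooth, symmetric, unimodal, compactly supported density that is constant on $[-3,3]$. Take $\xi_k=2^{-k}Z_k$, $\phi_k(s)=\sqrt2\cos(k\pi s)$ and $\mu_X=0$. Let $F_k$ be a smooth convex function with $F_k(y)=|y|$ for $|y|\ge2^{-k}$, and set

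$$
f_{k1}(2^{-k}y)=k^{-1}\{F_k(y)-EF_k(Z_k)\}.
$$

The scalar response is $\sum_kf_{k1}(\xi_k)$ plus independent Gaussian noise. Observe each trajectory at $n$ equispaced times with Gaussian errors. Use Epanechnikov kernels, $b_X=n^{-1/5}$, $h_X=n^{-1/8}$ and $K=\lfloor\log\log n\rfloor$. Let $h_{k1}=n^{-1/5}$ for $k\le K/2$ and $h_{k1}=2^{-k}$ for $K/2<k\le K$.

Both $a_n$ and the estimation and variance terms in MY's rate (42) are $O_p(C^Kn^{-1/20})=o_p(1)$. For the variance terms, note that $Ep_k(\xi_k)^{-1/2}\le C$. By the Borel–Cantelli lemma, only finitely many $f_{k1}''(\xi_k)$ are nonzero, so their bias term $\frac12\sum_k|f_{k1}''(\xi_k)|h_{k1}^2$ also tends to zero. Thus their whole rate tends to zero. The second part of (5) holds by item 2 above.

On the scale of $Z_k$, all bandwidths are eventually at most one. If $|Z_k|>2$, then $F_k$ is linear on the window and $B_{k1}(\xi_k)=0$. If $|Z_k|\le2$, the density is flat on the window, so the population fit is a kernel average and $B_{k1}(\xi_k)\ge0$ by Jensen's inequality.

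For $k>K/2$, the bandwidth on this scale equals one. Since $F_k(y)\to|y|$ uniformly, there is a $c>0$ such that, for large $n$ and these $k$, $B_{k1}(\xi_k)\ge c/K$ whenever $|Z_k|\le c$. Therefore

$$
\sum_{k\le K}B_{k1}(\xi_k)\ge\frac cK\,\#\{K/2<k\le K:|Z_k|\le c\}\xrightarrow{p}\frac c2P(|Z_1|\le c)>0 .
$$

By (6), the prediction is inconsistent.

## 6. CONCLUDING REMARKS

Inequality (1) reduces both consistency statements to two elementary properties of a Poisson integral: it stays bounded where the underlying density is locally bounded, and it preserves total mass. Some amendment of the bias condition for prediction is unavoidable. We have not shown that the second part of (5), or the extra factors for functional responses, are necessary.

## APPENDIX: ESTIMATION PROCEDURES AND ASSUMPTIONS

### A.1 Estimating the Scores

We observe $U_{ij}=X_i(s_{ij})+\epsilon_{ij}$ at nonrandom times $s_{i1}\le\dots\le s_{in_i}$, with $n_i\ge2$. The quantity $\Delta_X$ is the largest gap over all subjects, including the gaps to $0$ and $1$.

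Smoothing the pooled $U_{ij}$ with bandwidth $b_X$ gives $\hat\mu_X$. Smoothing the products $\{U_{ij}-\hat\mu_X(s_{ij})\}\{U_{il}-\hat\mu_X(s_{il})\}$, $j\ne l$, at the sites $(s_{ij},s_{il})$ with bandwidth $h_X$ gives $\hat G_X$. Let $\hat\lambda_k$ be its $k$th largest eigenvalue and $\hat\phi_k$ a corresponding unit eigenfunction, signed so that $\int\hat\phi_k\phi_k\ge0$. With $d_{ij}=s_{ij}-s_{i,j-1}$, the score estimates are

$$
\hat\xi_{ik}=\sum_{j=2}^{n_i}d_{ij}\{U_{ij}-\hat\mu_X(s_{ij})\}\hat\phi_k(s_{ij}).
$$

Functional responses are processed in the same way.

### A.2 Assumptions

The conditions are stated in the form our proofs use and are not a transcription of MY's list.

**(A1)** For $d=1,2$, $K_d$ is a continuous probability density supported in $[-1,1]^d$, with integrable Fourier transform. Also, $K_1$ is Lipschitz and $K_2(u,v)=K_2(v,u)$. All bandwidths lie in $(0,1]$.

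**(A2)** $\mu_X$ and $G_X$ are twice continuously differentiable, and $E\|X\|_*^4<\infty$. All measurement errors have mean zero and bounded variance, and are independent of each other and of the pairs $(X_i,Y_i)$.

**(A3)** $r_X\to0$ and $\max_in_i\le C\bar n$, where $\bar n=n^{-1}\sum_in_i$. For large $n$, the eigenvalues of the matrices $\hat S$ defining $\hat\mu_X$ and $\hat G_X$ are bounded away from $0$ and $\infty$, uniformly in the target point.

**(A4)** A scalar response has finite variance. A functional response satisfies the analogs of (A2) and (A3).

**(A5)** The functions $f_{km}$ are twice continuously differentiable.

The matrix condition in (A3) expresses regularity of the design. It holds, for example, if the kernels are positive at the origin and the gaps are uniformly of order $1/\bar n=o\{\min(b_X,h_X)\}$. It is used only in Lemma 1, so the theorems remain valid for any other design under which the rates of that lemma hold.

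# Supplement

## S.1 NOTATION AND AUXILIARY RESULTS

Conditions (A1)–(A5) are assumed throughout. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $|\cdot|$ for Euclidean and matrix operator norms. Covariance kernels are identified with their operators.

**Lemma 1.** $\|\hat\mu_X-\mu_X\|_\infty+\|\hat G_X-G_X\|_\infty=O_p(r_X)$, *and likewise for $Y$. For scalar $Y$, the assertion is $\bar Y-\mu_Y=O_p(r_Y)$.*

Let $\Omega_n$ be the event that these errors are at most $Ar_X$ and $Ar_Y$. By choosing $A$ large, we can make its limiting probability arbitrarily close to one. Constants $c$ and $C$ may depend on $A$, but not on $n,i,k,m$ or $x$.

**Lemma 2.** *There is a $c\in(0,1]$ such that, on $\Omega_n$, whenever $\delta_k^X\le c$,*

$$
\|\hat\phi_k-\phi_k\|_\infty\le C\delta_k^X,\qquad
|\hat\xi_{ik}-\xi_{ik}|\le C\delta_k^X(1+\|X_i^c\|_*)e_{ik}^X .
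$$

*Here $e_{ik}^X\ge1$ depends only on the measurement errors of $X_i$, and $E(e_{ik}^X)^2\le C$. The same holds for $Y$, with variables $e_{im}^Y$.*

For the fit $\hat f_{km}(x)$, with $h=h_{km}$, put $\eta_{km}(x)=|\hat S-S|+|\hat T-T|$. Define

$$
W=(1+\|X^c\|_*)^2(1+\|Y^c\|_*),\qquad
\Pi_{km}(x)=E\,\frac{hW}{h^2+(\xi_k-x)^2}.
$$

By the Cauchy–Schwarz inequality, $EW<\infty$. The next lemma is the main step.

**Lemma 3.** *If $a_{km}\le c$, then for every $x$,*

$$
E\{1_{\Omega_n}\eta_{km}(x)\}\le Ca_{km}\{1+\Pi_{km}(x)\}.
$$

**Lemma 4.** *Suppose $\gamma=\gamma_{km}(x)>0$, and write $\eta=\eta_{km}(x)$. Then*

(a) $|\hat\beta-\beta|\le2(1+|\beta|)\eta/\gamma$ *whenever* $\eta\le\gamma/2$;

(b) $\gamma|\beta|^2\le\int K_1(u)(f_{km}^2p_k)(x+hu)\,du$;

(c) $|B_{km}(x)|\le\bar B_{km}(x)$.

## S.2 PROOFS

*Proof of Lemma 1.* The scalar case is Chebyshev's inequality. Consider either the mean or the covariance smoother, with bandwidth $h$ in dimension $d$. By (A3), each subject supplies at most $CN/n$ of the $N$ sites.

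Let the responses $y_\ell$ have bounded second moments and be independent across subjects. Each coordinate $g$ of $K_dz$ is the product of $K_d$ and a smooth compactly supported function. It therefore has a representation $g(u)=\int e^{\mathrm i\nu\cdot u}\tilde g(\nu)\,d\nu$ with $\tilde g$ integrable. Hence

$$
E\sup_v\Big|\frac1N\sum_\ell g(u_\ell)(y_\ell-Ey_\ell)\Big|
\le\int|\tilde g(\nu)|\,E\Big|\frac1N\sum_\ell e^{\mathrm i\nu\cdot v_\ell/h}(y_\ell-Ey_\ell)\Big|\,d\nu\le\frac C{\sqrt n}. \tag{8}
$$

If $Ey_\ell=q(v_\ell)$ with $q\in C^2$, apply (4) with $\beta=(q(v),h\nabla q(v))$. Taylor's formula, (8) and (A3) bound the error of the fit by $O_p(h^2+n^{-1/2}h^{-d})$, uniformly in $v$. This proves the assertion for $\hat\mu_X$. It also proves it for the covariance smoother computed from $U_{ij}^cU_{il}^c$, where $U_{ij}^c=U_{ij}-\mu_X(s_{ij})$.

Centering at $\hat\mu_X$ instead changes each product by at most $D_0(|U_{ij}^c|+|U_{il}^c|+D_0)$, where $D_0=\|\hat\mu_X-\mu_X\|_\infty$. By (8) and (A3), the kernel-weighted sums of $|U_{ij}^c|+|U_{il}^c|$, normalized by $Nh^2$, are uniformly $O_p(1)$. The fit therefore changes by $O_p(D_0)$. ∎

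*Proof of Lemma 2.* For scalar $Y$, take $e_{i1}^Y=1$. The functional case is the same as that of $X$, which we now treat, dropping the label $X$.

For any $w\in L^2$ we have $Gw=E(X^c\langle X^c,w\rangle)$. The Cauchy–Schwarz inequality gives

$$
\|Gw\|_*\le C\langle w,Gw\rangle^{1/2},\qquad\text{in particular}\qquad \|\phi_k\|_*\le C\lambda_k^{-1/2}. \tag{9}
$$

Put $D=Ar_X$ and $w=\hat\phi_k-\phi_k$. Since $\tau_k\le\lambda_k\le\lambda_1$, a small $c$ ensures $D\le\lambda_k/2$. The min–max principle gives $|\hat\lambda_k-\lambda_k|\le D$, so that

$$
\|(G-\lambda_k)w\|=\|(G-\hat G)\hat\phi_k+(\hat\lambda_k-\lambda_k)\hat\phi_k\|\le2D .
$$

The component of $\hat\phi_k$ orthogonal to $\phi_k$ thus has norm at most $2D/\tau_k$. By the choice of sign, $\|w\|\le3D/\tau_k$. Consequently,

$$
\langle w,Gw\rangle\le\lambda_k\|w\|^2+2D\|w\|\le15\lambda_kD^2/\tau_k^2 .
$$

The eigenequations give $\hat\lambda_kw=Gw+(\hat G-G)\hat\phi_k+(\lambda_k-\hat\lambda_k)\phi_k$. Taking supremum norms and using (9),

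$$
\|w\|_\infty\le\frac C{\lambda_k}\Big(\frac{\lambda_k^{1/2}D}{\tau_k}+D+\frac D{\lambda_k^{1/2}}\Big)\le C\delta_k .
$$

To obtain $\xi_{ik}$ from $\hat\xi_{ik}$, first replace $\hat\mu$ by $\mu$ and then $\hat\phi_k$ by $\phi_k$. These replacements cost at most

$$
D\|\hat\phi_k\|_\infty+\|w\|_\infty\Big(\|X_i^c\|_\infty+\sum_jd_{ij}|\epsilon_{ij}|\Big),
$$

and $D\|\hat\phi_k\|_\infty\le C\delta_k$. What remains is a Riemann sum for $\int X_i^c\phi_k$ plus the noise term $\bar\epsilon_{ik}=\sum_jd_{ij}\epsilon_{ij}\phi_k(s_{ij})$. By (9), the Riemann error is at most $2\Delta^{1/2}\|X_i^c\|_*\|\phi_k\|_*\le C\delta_k\|X_i^c\|_*$, and $E\bar\epsilon_{ik}^2\le C\Delta\|\phi_k\|_\infty^2\le C\delta_k^2$. The lemma follows with

$$
e_{ik}=1+\sum_jd_{ij}|\epsilon_{ij}|+|\bar\epsilon_{ik}|/\delta_k .\qquad∎
$$

*Proof of Lemma 3.* Write $a=a_{km}$, $u_i=(\xi_{ik}-x)/h$ and $v_i=(\hat\xi_{ik}-\xi_{ik})/h$. Each entry of $\hat T$ has the form $(nh)^{-1}\sum_ig(u_i+v_i)\hat\zeta_{im}$, where $g(u)=u^jK_1(u)$ is Lipschitz and supported in $[-1,1]$.

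On $\Omega_n$, Lemma 2 gives

$$
|v_i|\le Ca(1+\|X_i^c\|_*)e_{ik}^X,\qquad |\hat\zeta_{im}-\zeta_{im}|\le Ca(1+\|Y_i^c\|_*)e_{im}^Y .
$$

Since $a\le1$ and $|\zeta_{im}|\le\|Y_i^c\|_*$, inequality (1) yields

$$
\begin{aligned}
|g(u_i+v_i)\hat\zeta_{im}-g(u_i)\zeta_{im}|
&\le|g(u_i+v_i)-g(u_i)|\,|\zeta_{im}|+|g(u_i+v_i)|\,|\hat\zeta_{im}-\zeta_{im}|\\
&\le Ca\,\frac{W_i\,(e_{ik}^X)^2e_{im}^Y}{1+u_i^2}.
\end{aligned}\tag{10}
$$

The last expression involves no estimator. By independence of the errors, its expectation is at most $Cah\,\Pi_{km}(x)$.

It remains to consider $(nh)^{-1}\sum_ig(u_i)\zeta_{im}$. By (3), this i.i.d. average has the corresponding entry of $T$ as its mean. Its standard deviation is at most $C/(\sqrt nh)\le Ca$, because $g$ is bounded and $\delta_k^X\ge\lambda_1^{-3/2}n^{-1/2}$.

The entries of $\hat S$ are covered by the same argument, with both responses replaced by $1$. ∎

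*Proof of Lemma 4.* Part (a) follows from (4), since $|\hat S^{-1}|\le2/\gamma$ and $\hat T-\hat S\beta=(\hat T-T)-(\hat S-S)\beta$.

The line $L(u)=\beta^\top z(u)$ is the orthogonal projection of $F(u)=f_{km}(x+hu)$ onto linear functions, for the weight $K_1(u)p_k(x+hu)$. Its squared norm is $\beta^\top S\beta\ge\gamma|\beta|^2$, and is at most that of $F$. This gives (b).

For (c), the residual $F-L$ has two distinct zeros in $[-1,1]$. Otherwise some linear function would have the same sign as $F-L$ except at one point, contradicting orthogonality. Thus $L$ interpolates $F$ at two points of $[-1,1]$, and the remainder formula for linear interpolation gives $|F(0)-L(0)|\le\frac12\sup_{[-1,1]}|F''|$. ∎

*Proof of Theorem 1.* The process $X^c-\xi_k\phi_k$ is determined by the other scores, so it is independent of $\xi_k$. Hence $E(\|X^c\|_*^4\mid\xi_k=y)$ is locally bounded. By the Cauchy–Schwarz inequality, $E(W\mid\xi_k=y)p_k(y)$ is at most some $C_x$ on an interval $|y-x|\le\varrho$. Therefore

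$$
\Pi_{km}(x)\le\pi C_x+hEW/\varrho^2=O(1),
$$

and Lemma 3 gives $\eta_{km}(x)=O_p(a_{km})$.

Moreover, $S\to p_k(x)\int K_1zz^\top$, which is positive definite, and $T$ is bounded. So $1/\gamma_{km}(x)$ and $\beta$ are bounded. Parts (a) and (c) of Lemma 4 finish the proof. ∎

The two variants stated after Theorem 1 follow in the same way. First, $\Pi_{km}/\pi$ is the Poisson integral of an integrable function, so it has a finite limit at almost every $x$ as $h\to0$ (Stein 1970, Chap. III). Second, bounding $|g(u_i+v_i)|$ by a constant in (10) makes the response error contribute $C\delta_m^Y/h$. The remaining term needs only $|\zeta_m|$ in place of $\|Y^c\|_*$ in $W$.

*Proof of Theorem 2.* Let $\Omega_n'$ be the event that the new trajectory satisfies $\|X^c\|\le A$ and $p_k(\xi_k)\le A\gamma_{km}(\xi_k)$ for all $k\le K$, $m\le M$. By (5), its limiting probability is arbitrarily close to one for large $A$. On this event all $|\xi_k|\le A$. Thus, for any nonnegative random function $H$ independent of $X$,

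$$
E\Big\{1_{\Omega_n'}\frac{H(\xi_k)}{\gamma_{km}(\xi_k)}\Big\}\le A\int_{-A}^AEH(x)\,dx. \tag{11}
$$

Let $\beta_{km}$ denote the population coefficient vector at $x=\xi_k$. Apply (11) first to $H=1_{\Omega_n}\eta_{km}$, using Lemma 3 and $\int\Pi_{km}=\pi EW$. Then apply it to the right side of Lemma 4(b), whose integral is $Ef_{km}^2(\xi_k)$. Summing over $k,m$ and using (3) and Markov's inequality, we obtain

$$
\sum_{k,m}\{1+|\psi_m(t)|\}\frac{\eta_{km}(\xi_k)}{\gamma_{km}(\xi_k)}=O_p(a_n),\qquad
\sum_{k,m}|\beta_{km}|^2=O_p(1). \tag{12}
$$

As $a_n\to0$, Lemma 4(a) applies to all pairs at once with probability tending to one. With the arguments $\xi_k$ and $t$ suppressed,

$$
\hat f_{km}\hat\psi_m-f_{km}\psi_m
=(\hat f_{km}-\beta_{km,0})\hat\psi_m+\beta_{km,0}(\hat\psi_m-\psi_m)+B_{km}\psi_m .
$$

On $\Omega_n$, Lemma 2 gives $|\hat\psi_m-\psi_m|\le Ca_{km}\le C$. By (12), the first two terms sum to $O_p(a_n)$. Also $\hat\mu_Y(t)-\mu_Y(t)=O_p(r_Y)=O_p(a_n)$. This proves (6).

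Finally, by (2) and independence,

$$
\sum_{k,m}f_{km}(\xi_k)\psi_m(t)=E\Big\{\sum_{m\le M}\zeta_m\psi_m(t)\,\Big|\,\xi_1,\dots,\xi_K\Big\}.
$$

The inner sum converges to $Y^c(t)$ in mean square by the Karhunen–Loève theorem, and equals it for scalar responses. Conditional expectation is an $L^2$ contraction, so martingale convergence gives $ER_n^2\to0$. Sufficiency of (7) follows from Lemma 4(c). ∎

*Verification of item 1 in Section 4.* MY's term equals $\sum_kp_k(\xi_k)w_k$, with the nonrandom weights

$$
w_k=\frac1{h_{k1}}\Big(\frac{\pi_k^x}{\sqrt nh_X^2}+\frac1{\sqrt nb_X}+\Delta_X^{1/2}\Big),
$$

where their constants satisfy $\pi_k^x\ge1/\tau_k$. Hence $a_n\le C\sum_k\lambda_k^{-1/2}w_k$.

For any $c,L>0$, Chebyshev's inequality gives $P\{p_k(\xi_k)<c\lambda_k^{-1/2}\}\le L^{-2}+2cL$. This can be made smaller than a given $\alpha>0$, uniformly in $k$. By Markov's inequality, with probability at least $1-2\alpha$ the indices with $p_k(\xi_k)<c\lambda_k^{-1/2}$ carry at most half of $\sum_k\lambda_k^{-1/2}w_k$. On that event, $a_n\le(2C/c)\sum_kp_k(\xi_k)w_k$. ∎
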